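# Heat Kernels and Their Scores in Randomized Polynomial Time on Nine of the Ten Classical Families of Compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models on a compact manifold add noise by Brownian motion, so their denoising loss involves the heat kernel. The usual substitutes for this kernel, a truncated eigenfunction series and a short-time expansion, carry no guarantee that is polynomial in the dimension. We give a randomized algorithm that computes the logarithm of the heat kernel and its gradient to accuracy $\varepsilon$, in time polynomial in the dimension, $1/t$ and $1/\varepsilon$. It works at every time $t$ and every pair of points, including on the cut locus. It covers one standard representative of nine of the ten classical families of compact symmetric spaces, among them the real, complex and quaternionic Grassmannians of every rank. The family $\mathrm{SU}(r)/\mathrm{SO}(r)$ is not covered. The main step exchanges the compact Brownian motion for a dual non-compact particle system, which turns the kernel into an integral of log-concave slices.

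## 1 Introduction

Riemannian score-based generative models (RSGMs) were introduced by De Bortoli et al. (2022). On a compact manifold they run a Brownian motion from the data and learn its time-reversal. In Euclidean space the transition density of the noising process is Gaussian. On a manifold it is the heat kernel, which is rarely explicit. The difficulty is already present when the data is a single point, since the score to be learned is then the logarithmic gradient of this kernel.

De Bortoli et al. replace the kernel by a truncated eigenfunction series or by Varadhan's short-time formula. Lou et al. (2023) identify these approximations as the main obstacle to scaling, and refine them on symmetric spaces. Xu et al. (2026) prove that polynomially many sampling steps suffice once an accurate score is supplied. These works leave open whether the heat kernel and its score can themselves be computed at polynomial cost.

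We prove that they can on nine of the ten classical families of compact symmetric spaces, in the forms listed in Table 1. The algorithm is randomized and has no restriction on the time, the points or the rank. Four of these families have classical determinantal formulas. For the other five, including the real Grassmannians, we know of no earlier polynomial bound when the rank grows. As a consequence, the bias of the denoising loss on these manifolds can be made uniformly small at polynomial cost, for every data distribution.

## 2 Heat kernels on classical compact symmetric spaces

Let $\mathcal M$ be a manifold from Table 1, of dimension $d$. Write $H_t=e^{t\Delta/2}$ for its heat semigroup. Write $p_t(x|x_0)$ for its heat kernel with respect to the uniform probability measure. For $\mathbf X_0$ drawn from the data and $\mathbf X_t\sim p_t(\cdot|\mathbf X_0)$, the score of $\mathbf X_t$ minimizes the denoising loss
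$$\ell_t(\mathbf s)=\mathbb E\,\|\mathbf s(\mathbf X_t)-\nabla\log p_t(\mathbf X_t|\mathbf X_0)\|^2. \tag{1}$$

By homogeneity we fix $x_0=o$. The kernel then depends only on angles $\varphi=(\varphi_1,\dots,\varphi_r)$ between $o$ and $x$, obtained from a singular value or eigenvalue decomposition. On a Grassmannian these are the principal angles. We scale the metric so that $\operatorname{dist}(o,x)=|\varphi|$.

| Type | Manifold | $\theta$ | $a$ | $b$ |
|---|---|---|---|---|
| Jacobi | $\mathrm{Gr}_{\mathbb F}(r,n)$, $n\ge 2r$, $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ | $\frac12,1,2$ | $\theta$ | $\theta(n-2r+1)$ |
| Jacobi | $\mathrm{Sp}(r)/\mathrm U(r)$ | $\frac12$ | $1$ | $1$ |
| Jacobi | $\mathrm{SO}(2n)/\mathrm U(n)$, $n=2r$ or $2r+1$ | $2$ | $1$ | $1$ or $3$ |
| Jacobi | $\mathrm{SO}(n)$, $n=2r$ or $2r+1$ | $1$ | $\frac12$ | $\frac12$ or $\frac32$ |
| Jacobi | $\mathrm{Sp}(r)$ | $1$ | $\frac32$ | $\frac32$ |
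| Circular | $\mathrm{SU}(r)$ and $\mathrm{SU}(2r)/\mathrm{Sp}(r)$, $r\ge2$ | $1$ and $2$ | | |

*Table 1: The nine families. The first row contains three families and the last row two.*

We use the standard radial form of the Laplacian (Helgason, 1984, Ch. II). In the Jacobi case, $\varphi_i\in[0,\pi/2]$ and we put $z_i=\cos^2\varphi_i$. Symmetric polynomials in $z$ are smooth functions on $\mathcal M$. On them $\Delta=4\mathcal L$, where
$$\mathcal L=\sum_i\big[z_i(1-z_i)\partial_i^2+(a-(a+b)z_i)\partial_i\big]+2\theta\sum_{i\ne j}\frac{z_i(1-z_i)}{z_i-z_j}\,\partial_i .$$

The Feynman–Kac formula writes the radial kernel as a path integral. Its potential contains the terms $\theta(\theta-1)\sin^{-2}(\varphi_i-\varphi_j)$. In the two circular cases the potential is convex, and this is enough for an algorithm (App. G). For real Grassmannians $\theta=1/2$, so these terms are concave and unbounded. We need a different representation.

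## 3 A log-concave representation

In this section $\mathcal M$ is of Jacobi type. The construction has four parts:

1. a positive duality with a non-compact particle system;
2. two integral transforms, which make the dual observable log-concave;
3. a discretization of the dual diffusion that is convex in its driving noise;
4. coordinates in which these properties hold together.

### 3.1 A dual non-compact process

Put $\kappa=1/\theta$. For positive variables $\mu_i$, in any number, define
$$\mathcal A_{\alpha,\beta}=\sum_i\big[\mu_i(1+\mu_i)\partial_i^2+(\alpha+(\alpha+\beta)\mu_i)\partial_i\big]+2\kappa\sum_{i\ne j}\frac{\mu_i(1+\mu_i)}{\mu_i-\mu_j}\,\partial_i .$$
For $\mu\in(0,\infty)^m$, let $\Pi(z,\mu)=\prod_{i\le r,\,j\le m}(z_i+\mu_j)$. The following identity is classical (Kaneko, 1993; Mimachi, 2001).

**Proposition 1.** *With $c_0=rm(m-1+\theta(r-1)+a+b)$, we have $\mathcal L\Pi=\theta\mathcal A_{\kappa a,\kappa b}\Pi-c_0\Pi$.*

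Two signs matter here. The function $\Pi$ is positive, and the dual process runs forward in time.

### 3.2 Two integral transforms

Fix an integer $m\ge C_0d$, where $C_0$ is a large universal constant. Set $(m_1,m_2,m_3)=(m,m^3,m^9)$ and
$$(a_1,b_1)=(\kappa a,\kappa b),\qquad (a_{j+1},b_{j+1})=(\kappa+|b_j-1|,\ \kappa+1-a_j).$$
Then $a_3=\kappa(1+|1-a|)$ and $b_3=1-|\kappa b-1|$. Every Jacobi row of Table 1 satisfies
$$\kappa,\ a_1,\ a_2,\ a_3\ge\tfrac12,\qquad b_3\le a_3. \tag{2}$$

Let $D(\mu)=\prod_{i<j}|\mu_i-\mu_j|$, and define
$$W_j(\mu)=D(\mu)^{2\kappa}\prod_i\mu_i^{a_j-1}(1+\mu_i)^{\min(b_j-1,0)},\qquad K(\mu,\nu)=\prod_{i,l}(1+\mu_i+\nu_l)^{-\kappa}.$$
For $y\in\mathbb R^{m_3}$, put
$$G(z,y)=\iint\Pi(z,\mu)\,W_1(\mu)\,K(\mu,\nu)\,W_2(\nu)\,K(\nu,\sinh^2y)\,\mathrm d\mu\,\mathrm d\nu. \tag{3}$$
The integral runs over increasing tuples $\mu\in(0,\infty)^{m_1}$ and $\nu\in(0,\infty)^{m_2}$, and $\sinh^2$ acts coordinatewise.

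On the cone $\mathsf C=\{y_1>\dots>y_{m_3}>0\}$, let
$$U(y)=-\sum_i\big[(a_3-\tfrac12)\log\sinh y_i+(b_3-\tfrac12)\log\cosh y_i\big]-\kappa\sum_{i<j}\log\big[\sinh(y_i-y_j)\sinh(y_i+y_j)\big].$$
This function is convex by (2); see App. E. We extend it lower semicontinuously, with value $+\infty$ outside $\overline{\mathsf C}$. Let $\mathbf Y$ solve
$$\mathrm d\mathbf Y_s=-\nabla U(\mathbf Y_s)\,\mathrm ds+\mathrm d\mathbf B_s,\qquad\mathbf Y_0=0, \tag{4}$$
with normal reflection at $\partial\mathsf C$.

**Theorem 2 (Exact representation).** *Let $f_m=G(\cdot,0)$. There is an explicit constant $c$, of size polynomial in $m$, such that for all $t\ge0$ and $z\in[0,1]^r$,*
$$H_tf_m(z)=e^{ct}\,\mathbb E\,G(z,\mathbf Y_{\theta t}).$$

The function $f_m$ concentrates at $o$ as $m$ grows, so this formula approximates the heat kernel.

**Proposition 3.** *Let $\varepsilon\in(0,1)$. If $m$ exceeds a fixed polynomial in $d$, $1/t$ and $1/\varepsilon$, then everywhere on $\mathcal M$,*
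$$\Big|\log\frac{H_tf_m}{\int_{\mathcal M}f_m}-\log p_t(\cdot|o)\Big|\le\varepsilon .$$

The proofs are in Apps. C and D.

### 3.3 Convexity in the driving noise

Let $J(v)=\arg\min_y\{\frac12|y-v|^2+hU(y)\}$. We discretize (4) by the implicit Euler scheme
$$Y_0=0,\qquad Y_{j+1}=J(Y_j+\sqrt h\,\xi_{j+1}), \tag{5}$$
where $\xi=(\xi_1,\dots,\xi_N)$ is standard Gaussian. Write $S_k(y)=y_1+\dots+y_k$.

**Proposition 4.** *For every $k$, the map $\xi\mapsto S_k(Y_N(\xi))$ is convex.*

**Proposition 5.** *Let $\tau>0$, $\varepsilon\in(0,1)$ and $h=\tau/N$. If $N$ exceeds a fixed polynomial in $m$, $\tau$ and $1/\varepsilon$, then for all $z\in[0,1]^r$,*
$$|\log\mathbb E\,G(z,Y_N)-\log\mathbb E\,G(z,\mathbf Y_\tau)|\le\varepsilon .$$

Both proofs are in App. E.

### 3.4 Log-concave coordinates

We use different coordinates for the two tuples in (3):
$$1+\mu_i=e^{s+w_i},\qquad s>0,\quad 0=w_1<w_2<\dots<w_m,\qquad\nu_l=e^{v_l}.$$
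Let $F_s(w,v,\xi)$ be the integrand of (3) at $y=Y_N(\xi)$, multiplied by the Jacobian and by the Gaussian density of $\xi$. Thus
$$\mathbb E\,G(z,Y_N)=\int_0^\infty\Big(\int F_s\Big)\,\mathrm ds. \tag{6}$$

**Proposition 6.** *For every $z\in[0,1]^r$ and $s>0$, the function $F_s$ is log-concave. For $h\le1$, the integral (6) can be estimated within a factor $e^{\pm\varepsilon}$, with probability $1-\delta$, in time polynomial in $m$, $N$, $1/\varepsilon$ and $\log(1/\delta)$.*

The proof is in App. F.

## 4 Heat kernels and scores in polynomial time

We count arithmetic operations, evaluations of elementary functions and random draws at unit cost.

> **Algorithm 1: Heat kernel on a space of Jacobi type**
>
> **Require:** $\mathcal M$, $x_0$, $x$, $t$, $\varepsilon$.
> 1. Compute the squared cosines $z$ of the angles between $x_0$ and $x$.
> 2. Choose $T$, polynomial in $d/\varepsilon$, such that $|\log p_T|\le\varepsilon/6$. If $t\ge T$, return $1$.
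> 3. Choose $m$ by Proposition 3 and $N$ by Proposition 5, with tolerance $\varepsilon/6$.
> 4. For $u\in\{t,T\}$, compute an estimate $Z_u$ of (6) with $h=\theta u/N$ and tolerance $\varepsilon/6$.
> 5. **Return** $e^{c(t-T)}Z_t/Z_T$.

**Theorem 7 (Main result).** *There is a randomized algorithm with the following property. Its input is a manifold $\mathcal M$ from Table 1, points $x_0,x\in\mathcal M$, a time $t>0$, and $\varepsilon,\delta\in(0,1/2)$. It returns $\hat p>0$ and $\hat{\mathbf s}\in\mathrm T_x\mathcal M$ such that, with probability at least $1-\delta$,*
$$|\log\hat p-\log p_t(x|x_0)|\le\varepsilon,\qquad\|\hat{\mathbf s}-\nabla_x\log p_t(x|x_0)\|\le\varepsilon .$$
*Its running time is polynomial in $d$, $1/t$, $1/\varepsilon$ and $\log(1/\delta)$.*

The error in the kernel is relative, so the estimate remains informative where the kernel is exponentially small. The theorem extends to products of these manifolds, because the heat kernel factorizes.

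**Corollary 8.** *Let $\mathcal M$ be in Table 1 and $t>0$.*

*(a) There is a randomized target, computable in time polynomial in $d$, $1/t$ and $1/\varepsilon$, that can replace $\nabla\log p_t(\mathbf X_t|\mathbf X_0)$ in (1). For every data distribution, the minimizer of the resulting loss is within $\varepsilon$ of the score of $\mathbf X_t$ in $L^\infty$.*

*(b) Suppose the data distribution is a given mixture of $k$ point masses or heat kernels. Then the log-density and the score of $\mathbf X_t$ can be computed at any point with the guarantee of Theorem 7, in time also polynomial in $k$.*

Theorem 7 and Corollary 8 are proved in App. H.

## 5 Related work

**Approximating the heat kernel.** De Bortoli et al. (2022) use spectral truncation and Varadhan's formula. Lou et al. (2023) restrict the series to a maximal torus, and combine it with the Schwinger–DeWitt approximation and sums over paths; see also Camporesi (1990). Azangulov et al. (2024) develop series and Monte Carlo methods based on spherical functions. Ko and Lee (2026) solve the heat equation with a neural network. These methods are aimed at practice, and we know of no worst-case bound for them that is polynomial in the rank.

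**Exact formulas.** For $\theta=1$ the radial process is a system of non-colliding particles and its kernel is determinantal; see, for example, Demni (2010). The new content of Theorem 7 is therefore the five families with $\theta\ne1$. In rank one, positive expansions from the Wright–Fisher diffusion give exact simulation on spheres (Mijatović et al., 2020).

**Sampling guarantees and other noising processes.** The convergence bound of De Bortoli et al. assumes a uniformly accurate score, and that of Xu et al. (2026) assumes an $L^2$-accurate one. At positive times, Corollary 8 controls the part of this error that comes from the heat kernel. Kong et al. (2026) avoid the kernel by adding a momentum variable to the noising process.

**Origins of the tools.** The identities in Proposition 1 and Lemma C.1 belong to the theory of Calogero–Sutherland operators (Kaneko, 1993; Mimachi, 2001; Hallnäs and Langmann, 2010). Hallnäs and Ruijsenaars (2015) use kernels like $K$ to construct eigenfunctions recursively. Log-concavity of path integrals with convex potential is due to Brascamp and Lieb (1976). Baslingker et al. (2024) study log-concavity of ordered Coulomb gases. Proposition 4 is a discrete instance of the convexity of quasi-monotone flows (Keller-Ressel et al., 2010). Proposition 5 uses the monotone operator estimates of Cépa (1998). Our contribution is the positive representation of the compact heat flow built from these tools, and the algorithm that follows from it.

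## 6 Discussion and limitations

Bounded geometry alone cannot give Theorem 7 unless $\mathrm{NP}\subset\mathrm{BPP}$. Consider a flat torus $\mathbb R^d/\Gamma$ with $2\mathbb Z^d\subset\Gamma\subset\mathbb Z^d$, and a point $x\in\mathbb Z^d$. The kernel is a known multiple of $\sum_{\gamma\in\Gamma}e^{-|x-\gamma|^2/2t}$. For $t\le1/2$, this sum is within a factor $(2e)^d$ of its largest term. At $t=1/(20d)$, a factor-two estimate therefore determines the distance from a word to a binary linear code. That problem is NP-hard (Berlekamp et al., 1978).

We do not reach all compact symmetric spaces. For $\mathrm{SU}(r)/\mathrm{SO}(r)$ the analogue of $\Pi$ is complex-valued, and our argument fails. We also do not treat other covers and quotients, such as oriented Grassmannians.

The polynomials in our bounds have very high degree, so Algorithm 1 is not a practical method as it stands. Finally, we do not address the difficulty of learning a general distribution from samples.

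---

# Supplementary material

## A Organization and notation

App. B collects two preliminary lemmas. Apps. C–F prove the statements of Section 3. App. G treats the circular families, and App. H completes the proof of the main result.

The letter $P$ denotes a quantity bounded by a universal polynomial in the parameters named in each proof. Its value may change from line to line.

## B Preliminaries

Every manifold in Table 1 has non-negative curvature and squared diameter at most $\pi^2d/4<5d/2$. Put $\Lambda_t=\big(4d(1+5/t)/t\big)^{1/2}$.

**Lemma B.1.** *Write $p_t=p_t(\cdot|o)$, and let $\gamma$ be a unit-speed geodesic. Then*
$$|\log p_t|\le d(1+3/t),\quad\|\nabla\log p_t\|\le\Lambda_t,\quad|(\log p_t\circ\gamma)''|\le2\Lambda_{t/2}^2,\quad|\partial_t\log p_t|\le d\Lambda_{t/2}^2 .$$
*Also $|\log p_t|\le2\sqrt d\,\Lambda_t$, which provides the time $T$ in Algorithm 1.*

*Proof.* For $s<t$, the Harnack inequality of Li and Yau (1986) reads
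$$p_s(x)\le p_t(x')\,(t/s)^{d/2}\exp\frac{\operatorname{dist}(x,x')^2}{2(t-s)}.$$
Each $p_t$ has mean one, so it takes the value one somewhere. The time pairs $(t,2t)$ and $(t/2,t)$ then give
$$2^{-d/2}e^{-5d/(2t)}\le p_t\le2^{d/2}e^{5d/(4t)}.$$
Hamilton (1993) proves $s\|\nabla\log u_s\|^2\le2\log(\sup u_0/u_s)$ for positive solutions of $\partial_su=\frac12\Delta u$ when $\mathrm{Ric}\ge0$. Applied to $u_s=p_{t/2+s}$ at $s=t/2$, this gives the gradient bound. The last claim follows by integrating the gradient from a point where $p_t=1$.

Write $\gamma(s)=g_s(x)$, where $(g_s)$ is the group of transvections along $\gamma$. Its Killing field has norm one and zero covariant derivative at $x$. The curvature is parallel and non-negative, so the Jacobi equation shows that this field has norm at most one everywhere. By invariance,
$$p_t(\gamma(s+s'))=\int p_{t/2}(g_sx'|o)\,p_{t/2}(g_{s'}x|x')\,\mathrm dx'.$$
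Differentiating once in $s$ and once in $s'$ gives $|(p_t\circ\gamma)''|\le\Lambda_{t/2}^2\,p_t\circ\gamma$. The remaining two bounds follow, the second by the heat equation. ∎

**Lemma B.2.** *Let $\mathsf K\subset\mathbb R^n$ be a convex set with a membership oracle, contained in a ball of radius $e^Q$. Let $F\le e^Q$ be log-concave on $\mathsf K$, with an evaluation oracle. Suppose $F\ge e^{-Q}$ on a given ball of radius $e^{-Q}$ inside $\mathsf K$. Then $\int_{\mathsf K}F$ can be estimated within a factor $e^{\pm\varepsilon}$, with probability $1-\delta$, in time polynomial in $n$, $Q$, $1/\varepsilon$ and $\log(1/\delta)$. Evaluations of $\log F$ with exponentially small error suffice.*

*Proof.* This is the standard reduction to volume computation. For polynomially large $A\ge Q$, the convex set $\mathsf K'=\mathsf K\cap\{\log F\ge-A\}$ carries all but a fraction $\varepsilon/10$ of the integral. For an integer $k\ge10A^2/\varepsilon$, the set
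$$\big\{(u,u')\in\mathsf K'\times\mathbb R^k:\ 2|u'|_\infty\le1+k^{-1}\log F(u)\big\}$$
is convex. Its volume is $\int_{\mathsf K'}(1+k^{-1}\log F)^k$, which is within $e^{\pm\varepsilon/10}$ of $\int_{\mathsf K'}F$.

Dyer et al. (1991) estimate the volume of a convex body from a weak membership oracle. Their running time is polynomial in the dimension, $1/\varepsilon$, $\log(1/\delta)$ and the logarithm of the ratio of the outer and inner radii. ∎

## C Proofs of Proposition 1 and Theorem 2

If $q$ is a quadratic with leading coefficient $q_2$, then for distinct $x_1,x_2,x_3$,
$$\sum_{i=1}^3\frac{q(x_i)}{\prod_{j\ne i}(x_i-x_j)}=q_2. \tag{7}$$

*Proof of Proposition 1.* Put $\zeta=-\mu$ and $q(z)=z(1-z)$. In the variables $\zeta$,
$$-\theta\mathcal A_{\kappa a,\kappa b}=\sum_j\big[\theta q(\zeta_j)\partial_j^2+(a-(a+b)\zeta_j)\partial_j\big]+2\sum_{j\ne l}\frac{q(\zeta_j)}{\zeta_j-\zeta_l}\partial_j .$$
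Expand $\Pi^{-1}(\mathcal L-\theta\mathcal A_{\kappa a,\kappa b})\Pi$, with $\Pi=\prod(z_i-\zeta_j)$, and group the terms by the variables they involve.

- A pair $\{z_i,\zeta_j\}$ contributes $-(a+b)$.
- A triple $\{z_i,\zeta_j,\zeta_l\}$ contributes $-2$, by (7).
- A triple $\{z_i,z_{i'},\zeta_j\}$ contributes $-2\theta$, by (7).

The total is $-c_0$. ∎

**Lemma C.1.** *Let $\mu$ have $n$ coordinates and $\nu$ have $n'$ coordinates. Then*
$$\mathcal A^\mu_{\alpha,\beta}K-\mathcal A^\nu_{\kappa+1-\beta,\,\kappa+1-\alpha}K=\kappa nn'\big(\kappa+1-\alpha-\beta+\kappa(n'-n)\big)K. \tag{8}$$
*With $\chi=\prod_i(1+\mu_i)^{\beta-1}$, every smooth $f$ satisfies*
$$\mathcal A_{\alpha,2-\beta}(\chi f)=\chi\big[\mathcal A_{\alpha,\beta}+(\beta-1)n(\alpha+\kappa(n-1))\big]f. \tag{9}$$

*Proof.* Put $q(\mu)=\mu(1+\mu)$. Then $q(\mu)-q(\nu)=(\mu-\nu)(1+\mu+\nu)$ and $q(-1-\mu)=q(\mu)$. Divide the left side of (8) by $K$ and group terms as above.

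- A pair $\{\mu_i,\nu_j\}$ contributes $\kappa(\kappa+1-\alpha-\beta)$.
- A triple $\{\mu_i,\nu_j,\nu_l\}$ contributes $2\kappa^2$, by (7) at the points $-1-\mu_i,\nu_j,\nu_l$.
- Symmetrically, a triple $\{\mu_i,\mu_{i'},\nu_j\}$ contributes $-2\kappa^2$.

Summing gives (8).

In (9), the coefficient of $\partial_if$ gains $2(\beta-1)\mu_i$, which changes $2-\beta$ into $\beta$. In the zeroth-order term, each variable contributes $(\beta-1)\alpha$ and each unordered pair contributes $2\kappa(\beta-1)$. ∎

**Bounds on $G$.** For $z\in[0,1]^r$ we have
$$\Pi\le\prod_i(1+\mu_i)^r,\qquad D(\mu)\le\prod_i(1+\mu_i)^{m_1},\qquad K(\mu,\nu)\le\prod_i(1+\mu_i)^{-\kappa m_2},$$
and the analogous bounds for $D(\nu)$ and $K(\nu,\sinh^2y)$. For large $C_0$ we have $r,a_1,a_2\le m$. Since $m_{j+1}=m_j^3$, the integrand of (3) is then at most
$$\prod_i\mu_i^{a_1-1}(1+\mu_i)^{-a_1-3}\ \prod_l\nu_l^{a_2-1}(1+\nu_l)^{-a_2-3}. \tag{10}$$
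Consequently, with $P$ polynomial in $m$,
$$G\le e^P,\qquad G(z,0)\ge e^{-P},\qquad|\nabla_y\log G|\le P. \tag{11}$$
For the lower bound, restrict the integral to $\mu_i\in[2i,2i+1]$ and $\nu_l\in[2l,2l+1]$. For the gradient, differentiate the last factor of (3).

*Proof of Theorem 2.* Write $\mathcal A_j$ for $\mathcal A_{a_j,b_j}$ in $m_j$ variables. Define
$$\mathcal T_jf(\nu)=\int K(\mu,\nu)f(\mu)W_j(\mu)\,\mathrm d\mu,$$
a function of $m_{j+1}$ variables. Then $G=\mathcal T_2\mathcal T_1\Pi$, evaluated at $\sinh^2y$.

*Step 1: intertwining.* We have the divergence form
$$\mathcal A_{\alpha,\beta}=\rho^{-1}\sum_i\partial_i\big(\mu_i(1+\mu_i)\rho\,\partial_i\big),\qquad\rho=\rho_{\alpha,\beta}=D^{2\kappa}\prod_i\mu_i^{\alpha-1}(1+\mu_i)^{\beta-1}.$$
Put $\tilde b_j=\min(b_j,2-b_j)$. If $b_j\le1$, then $W_j=\rho_{a_j,\tilde b_j}$. Otherwise $W_j=\chi\rho_{a_j,\tilde b_j}$, with $\chi$ as in (9) for $\beta=b_j$. In both cases $(a_{j+1},b_{j+1})=(\kappa+1-\tilde b_j,\kappa+1-a_j)$.

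Apply (8), integrate by parts, and use (9) when $b_j>1$. This gives
$$\mathcal A_{j+1}\mathcal T_jf=\mathcal T_j\mathcal A_jf-c_j\mathcal T_jf,$$
where
$$c_j=\kappa m_jm_{j+1}\big(\kappa+1-a_j-\tilde b_j+\kappa(m_{j+1}-m_j)\big)-(b_j-1)_+\,m_j\big(a_j+\kappa(m_j-1)\big).$$

We use this for $f=\Pi$ and for $f=\mathcal T_1\Pi$. Both are smooth and symmetric. The second has bounded derivatives, because each derivative of $K$ is bounded by a constant times $K$. The same fact justifies differentiation under the integrals. The boundary terms vanish at collisions because $\kappa>0$, and at $\mu_i=0$ because $a_j>0$. They vanish at infinity by the decay in (10).

*Step 2: the dual generator.* Under the substitution $\sinh^2y$, the divergence form shows that $2\mathcal A_3$ becomes $\mathcal G=\frac12\Delta_y-\nabla U\cdot\nabla$. By Proposition 1 and Step 1, for $y\in\mathsf C$,
$$\theta\,\mathcal GG=(2\mathcal L-c)G,\qquad c=2\theta(c_1+c_2)-2c_0. \tag{12}$$

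*Step 3: Itô's formula.* We use the following theorem of Cépa and Lépingle (see Lépingle, 2010, §2). Let $U$ be lower semicontinuous and convex, and $C^1$ on the non-empty interior $\mathsf C$ of its domain. From any starting point in $\overline{\mathsf C}$, equation (4) has a unique continuous solution. Started at $0$, it has the form $\mathbf Y=\mathbf B+\mathbf L$, with
$$\mathrm d\mathbf L_s=-\nabla U(\mathbf Y_s)\,\mathrm ds+\mathbf n_s\,\mathrm d\ell_s. \tag{13}$$
Here $\ell$ is continuous and increases only when $\mathbf Y_s\in\partial\mathsf C$, and $\mathbf n_s$ is an inward unit normal. The drift is locally integrable in time, and $\mathbf Y$ spends zero time on $\partial\mathsf C$.

Let $\mathcal V$ be the span of the polynomials $\Pi(\cdot,\mu)$. It is finite-dimensional, and Proposition 1 shows that $\mathcal L$ preserves it. The map $y\mapsto G(\cdot,y)\in\mathcal V$ is smooth and bounded. It is invariant under signed permutations of $y$, so its normal derivatives vanish on $\partial\mathsf C$.

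Itô's formula and (12) now show that $g(t)=\mathbb E\,G(\cdot,\mathbf Y_{\theta t})$ solves $g'=(2\mathcal L-c)g$ in $\mathcal V$. The local martingale is a martingale because it is bounded on bounded time intervals. Since $2\mathcal L=\frac12\Delta$ on $\mathcal V$, we obtain $e^{ct}g(t)=H_tf_m$. ∎

## D Proof of Proposition 3

Let $\pi$ be the probability measure on $(\mu,\nu)$ proportional to the integrand of $G(\mathbf 1,0)$. We first show that $\pi$ concentrates on small values of $\mu$.

Consider the change of variables $\nu\mapsto\nu/2$. The homogeneous factors and the volume element lose at most a factor $2^{a_2m_2+\kappa m_2^2}$. No other factor decreases. If some $\nu_l>1$, then $(1+\nu_l)^{-\kappa m_3}$ gains at least a factor $(4/3)^{\kappa m_3}$. Hence
$$\pi(\max\nu>1)\le2^{a_2m_2+\kappa m_2^2}(3/4)^{\kappa m_3}\le e^{-m^2}.$$
If $\mu_i>1$ and $\nu_l\le1$, then $(1+\mu_i/2+\nu_l)/(1+\mu_i+\nu_l)\le5/6$. The change of variables $\mu\mapsto\mu/2$ therefore gives
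$$\pi(\max\mu>1,\ \max\nu\le1)\le2^{(r+a_1)m+\kappa m^2}(5/6)^{\kappa m_2}\le e^{-m^2}.$$

Now
$$\frac{f_m(z)}{f_m(\mathbf 1)}=\mathbb E_\pi\prod_{i,j}\Big(1-\frac{\sin^2\varphi_i}{1+\mu_j}\Big).$$
Since $\sin^2\varphi_i\ge4\varphi_i^2/\pi^2$, this ratio is at most $e^{-m|\varphi|^2/5}+2e^{-m^2}$. It is also at least $\prod_i\cos^{2m}\varphi_i$, which is at least $e^{-2}$ on the ball $|\varphi|\le m^{-1/2}$. By the Bishop–Gromov inequality, this ball has normalized volume at least $(4dm)^{-d/2}\ge m^{-d}$.

So the probability density $f_m/\int f_m$ gives the complement of the ball $B(o,\eta)$ a mass
$$q\le e^2m^d\big(e^{-m\eta^2/5}+2e^{-m^2}\big).$$
Take $\eta=\varepsilon/(4\Lambda_t)$. For polynomially large $m$ we have $q\le\frac\varepsilon4e^{-2d(1+3/t)}$. By Lemma B.1 and the symmetry of the kernel,
$$(1-q)e^{-\varepsilon/4}\le\frac{H_tf_m(x)}{p_t(x|o)\int f_m}\le e^{\varepsilon/4}+\frac\varepsilon4 .$$
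This proves the claim. ∎

## E The implicit Euler scheme

Put $\varrho=(m_3,m_3-1,\dots,1)$ and
$$g(y)=(a_3-\tfrac12)\coth y+(b_3-\tfrac12)\tanh y .$$
The function $g$ is convex and non-increasing on $(0,\infty)$. If $b_3\le\frac12$, this holds for each term. Otherwise, write $g(y)=(a_3-b_3)\coth y+(2b_3-1)\coth2y$ and use (2). In particular, $U$ is convex.

### E.1 Proof of Proposition 4

Write $y\preceq y'$ when $S_k(y)\le S_k(y')$ for all $k$. Equivalently, $y'-y$ is a non-negative combination of the vectors
$$\alpha_l=e_l-e_{l+1}\quad(l<m_3),\qquad\alpha_{m_3}=e_{m_3},$$
because $S_k(\alpha_l)=\delta_{kl}$. We use the following observation.

> $(\ast)$ If a convex function is invariant under the reflection in $\alpha_l$, then its derivative in the direction $\alpha_l$ is non-negative on $\mathsf C$.

Indeed, the reflection sends $y\in\mathsf C$ to $y-\lambda\alpha_l$ with $\lambda>0$, and the function has the same value at both points.

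The partial sums of the drift, $\Sigma_k=S_k(-\nabla U)$, are
$$\Sigma_k(y)=\sum_{i\le k}g(y_i)+2\kappa\sum_{i<j\le k}\coth(y_i+y_j)+\kappa\sum_{i\le k<j}\big[\coth(y_i-y_j)+\coth(y_i+y_j)\big].$$
This expression is convex on the convex set where all its arguments are positive. It is invariant there under the reflection in $\alpha_l$, for every $l\ne k$. We obtain two properties for $y,y'\in\mathsf C$.

1. By $(\ast)$, if $y\preceq y'$ and $S_k(y)=S_k(y')$, then $\Sigma_k(y)\le\Sigma_k(y')$.
2. Since $g$ and $\coth$ are non-increasing, $\Sigma_k(y+\lambda\varrho)\le\Sigma_k(y)$ for $\lambda\ge0$.

Assume first that $a_3>\frac12$. Then $U$ is infinite on $\partial\mathsf C$, so $J$ is the inverse of the map $\Psi(y)=y+h\nabla U(y)$ on $\mathsf C$.

*$J$ preserves $\preceq$.* Suppose that $\Psi(y)\preceq\Psi(y')$, but that
$$\lambda=\max_k\frac{S_k(y-y')}{S_k(\varrho)}>0,$$
with the maximum attained at $k$. Then $y\preceq y'+\lambda\varrho$, with equality in the $k$-th partial sum. Properties 1 and 2 give $\Sigma_k(y)\le\Sigma_k(y')$. Since $S_k(y)>S_k(y')$, we get $S_k(\Psi(y))>S_k(\Psi(y'))$, a contradiction.

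*$J$ is convex for $\preceq$.* Let $\lambda\in[0,1]$ and $y=\lambda J(v)+(1-\lambda)J(v')$. Each $\Sigma_k$ is convex, so $\Psi(y)\succeq\lambda v+(1-\lambda)v'$. Applying $J$ gives $y\succeq J(\lambda v+(1-\lambda)v')$.

If $a_3=\frac12$, replace $a_3$ by $a_3+\eta$ in $U$ and let $\eta\downarrow0$. The minimizers defining $J$ converge, so both properties persist. The proposition follows from (5) by induction. ∎

### E.2 Proof of Proposition 5

Here $P$ is polynomial in $m$ and $\tau$, and does not depend on $N$. Assume $h\le1$. Couple the two processes by $\sqrt h\,\xi_{j+1}=\mathbf B_{(j+1)h}-\mathbf B_{jh}$.

Let $E$ be the event that $\sup_{[0,\tau]}|\mathbf B|\le h^{-1/16}$ and that $\mathbf B$ oscillates by at most $h^{1/4}$ on each grid interval. Gaussian tail bounds give
$$\mathbb P(E^c)\le PN\exp(-h^{-1/8}/P). \tag{14}$$

*Step 1: the scheme solves the equation with a perturbed noise.* Put
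$$l_j=Y_{j+1}-Y_j-\sqrt h\,\xi_{j+1}\in-h\,\partial U(Y_{j+1}).$$
At $v=Y_j+\sqrt h\varrho$ we have $|v-J(v)|\le h|\nabla U(v)|\le P\sqrt h$. The map $\mathrm{Id}-J$ is 1-Lipschitz, so
$$|l_j|\le\sqrt h\,(|\xi_{j+1}|+P). \tag{15}$$
Let $\hat{\mathbf L}$ be piecewise linear, starting at $0$, with increments $l_j$. Set $\hat{\mathbf Y}_s=Y_{j+1}$ on $(jh,(j+1)h]$, and $\hat{\mathbf B}=\hat{\mathbf Y}-\hat{\mathbf L}$. Then $\hat{\mathbf B}_\tau=\mathbf B_\tau$, and on $E$ we have $\sup|\hat{\mathbf B}-\mathbf B|\le Ph^{1/4}$.

By (13) and convexity, for measurable paths $u_s$ and $u_s'\in\partial U(u_s)$,
$$\langle\mathbf Y_s-u_s,\ \mathrm d\mathbf L_s+u_s'\,\mathrm ds\rangle\le0. \tag{16}$$
The same inequality holds for $(\hat{\mathbf Y},\hat{\mathbf L})$.

*Step 2: total variation.* Put $y_*=(2\sup|\mathbf B|+3)\varrho$. Let $e_s=\mathrm d\mathbf L_s/|\mathrm d\mathbf L_s|$, and take $u_s=\mathbf B_s+y_*-e_s$. The gaps of $u_s$ and its last coordinate are at least one, so $|\nabla U(u_s)|\le P$. Then (16) gives
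$$\tfrac12\,\mathrm d|\mathbf L_s-y_*|^2+|\mathrm d\mathbf L_s|\le P\,(|\mathbf L_s-y_*|+1)\,\mathrm ds .$$
Integrating, we first get $\sup|\mathbf L-y_*|\le P(1+|y_*|)$, and then $\int|\mathrm d\mathbf L|\le P(1+|y_*|)^2$. The same argument applies to $\hat{\mathbf L}$. On $E$, both total variations are at most $Ph^{-1/8}$.

*Step 3: comparison.* By (16), $\langle\mathbf Y-\hat{\mathbf Y},\mathrm d\mathbf L-\mathrm d\hat{\mathbf L}\rangle\le0$. Hence, on $E$,
$$|\mathbf Y_\tau-Y_N|^2=|\mathbf L_\tau-\hat{\mathbf L}_\tau|^2\le2\sup|\mathbf B-\hat{\mathbf B}|\int\big(|\mathrm d\mathbf L|+|\mathrm d\hat{\mathbf L}|\big)\le Ph^{1/8}.$$
By (11), the two values of $G$ agree on $E$ within a factor $\exp(\pm Ph^{1/16})$. The event $E^c$ contributes at most $e^P\,\mathbb P(E^c)$ to either expectation. By Theorem 2 and (11),
$$\mathbb E\,G(z,\mathbf Y_\tau)\ge e^{-|c|\tau/\theta}\min f_m\ge e^{-P}.$$
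In view of (14), a polynomially large $N$ gives the claim. ∎

## F Proof of Proposition 6

**Log-concavity.** Put $u_i=s+w_i$. The ordering constraints define a convex domain. The Jacobian and the powers of $\nu_l$ are log-linear, and the Gaussian density is log-concave. We check the remaining factors in turn.

1. The factors of $\Pi$ are $e^{u_j}-(1-z_i)$. They are log-concave because $z_i\le1$.

2. The factors of $D$ have the form $e^u-e^{u'}=2e^{(u+u')/2}\sinh\frac{u-u'}2$. They are log-concave on $u>u'$.

3. The factor $(e^{u_j}-1)^{a_1-1}$ is constant for $j=1$. For $j\ge2$, combine it with the factor $(e^{u_j}-e^s)^{2\kappa}$ of $D(\mu)^{2\kappa}$. The logarithm of the product has second derivative
$$\frac{1-a_1}{4\sinh^2(u_j/2)}-\frac{2\kappa}{4\sinh^2((u_j-s)/2)},$$
which is non-positive by (2).

4. The factors $(1+e^{v_l})^{\min(b_2-1,0)}$ are log-concave. So are the factors $(e^{u_i}+e^{v_l})^{-\kappa}$ of $K(\mu,\nu)$.

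5. The last kernel has logarithm $\Phi(v,y)=-\kappa\sum_{l,i}\log(e^{v_l}+\cosh^2y_i)$. This is jointly concave, since each argument of the logarithm is a sum of exponentials of linear functions. It is invariant under signed permutations of $y$. By $(\ast)$, it is non-increasing for $\preceq$ on $\overline{\mathsf C}$. Proposition 4 then shows that $\Phi(v,Y_N(\xi))$ is concave in $(v,\xi)$.

**Integration.** Now $P$ is polynomial in $m$, $N$ and $1/\varepsilon$. Let $\mathsf B$ be the ball of radius $1/4$ around the point $w_i=i-1$, $v_l=l$, $\xi=0$. By (15), $|Y_N|\le P$ on $\mathsf B$. So $F_s\ge e^{-P}$ on $\mathsf B$ for $s\in[1,2]$, and (6) is at least $e^{-P}$.

Restrict the integral to
$$e^{-R}\le s\le R,\qquad|w|_\infty,\ |v|_\infty,\ |\xi|_\infty\le R .$$
By (10), (2) and the Gaussian tail, this discards at most $e^{P-R/2}$. A polynomially large $R$ makes the relative loss at most $\varepsilon/10$, and keeps $\mathsf B$ inside the box. From now on $P$ may depend on $R$.

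For each remaining $s$ we have $F_s\le e^P$ on the box and $F_s\ge e^{-P}$ on $\mathsf B$. Lemma B.2 therefore estimates each slice. To evaluate $F_s$, we solve the $N$ strongly convex problems in (5) to accuracy $e^{-P}$ by the ellipsoid method. The errors add at most linearly, because $J$ is 1-Lipschitz.

Finally, $e^u/(e^u-1)\le1+1/u$ gives $|\partial_s\log F_s|\le P(1+1/s)$. Hence $\log\int F_s$ is $P$-Lipschitz in $\log s$, on an interval of length $R+\log R$. A Riemann sum in $\log s$ with polynomially many nodes gives (6) to the required accuracy. A union bound over the nodes controls the failure probability. ∎

## G The circular families

We show how to estimate $\log p_t$ when $\theta\in\{1,2\}$ and $\mathcal M$ is circular. By Lemma B.1 we may assume $t\le T$. Here $P$ is polynomial in $d$, $1/t$ and $1/\varepsilon$.

The angles range over the closure of the simplex
$$\mathsf A=\Big\{\varphi_1>\dots>\varphi_r>\varphi_1-\pi,\ \sum_i\varphi_i=0\Big\}.$$
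The radial generator is $\frac12\Delta_\varphi+\nabla\log\omega\cdot\nabla$, where $\omega=\prod_{i<j}\sin^\theta(\varphi_i-\varphi_j)$. The standard ground-state identity is $(\frac12\Delta_\varphi-V)\omega=-c'\omega$, with
$$V=\theta(\theta-1)\sum_{i<j}\sin^{-2}(\varphi_i-\varphi_j),\qquad c'=\frac{\theta^2r(r^2-1)}6 .$$
Set $V=+\infty$ outside $\mathsf A$. Then $V$ is non-negative and convex.

**A path integral.** Let $x$ have angles $\varphi$. Let $\bar p_t(\varphi,\psi)$ be the average of $p_t(x|x')$ over the points $x'$ with angles $\psi$. Then $\bar p_t(\varphi,0)=p_t(x|o)$. By Lemma B.1, $\log\bar p_t$ is bounded by $P$, and is $P$-Lipschitz in $\varphi$, in $\psi$ and locally in $t$. It therefore suffices to estimate it when $\varphi$ and $\psi$ are at distance at least $1/P$ from $\partial\mathsf A$.

Let $f$ be a radial eigenfunction. Then $\omega f$ is a bounded eigenfunction of $\frac12\Delta_\varphi-V$ that vanishes on $\partial\mathsf A$. Apply the Feynman–Kac formula to these functions, whose span is dense. We obtain
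$$\bar p_t(\varphi,\psi)=e^{c't}\Big(\int_{\mathsf A}\omega^2\Big)\frac{g_t(\varphi-\psi)}{\omega(\varphi)\omega(\psi)}\,I(\varphi,\psi,t),\qquad I(\varphi,\psi,t)=\mathbb E\,e^{-t\int_0^1V(\mathbf Z_s)\,\mathrm ds}. \tag{17}$$
Here $g_t$ is the Gaussian kernel on the hyperplane, and $\mathbf Z_s=(1-s)\varphi+s\psi+\sqrt t\,\mathbf b_s$ for a standard Brownian bridge $\mathbf b$. The identity holds at every interior point, since $I$ is log-concave in $\psi$ (Brascamp and Lieb, 1976) and hence continuous.

Lemma B.2 applies to $\int_{\mathsf A}\omega^2$. It also applies to
$$\hat I=\mathbb E\exp\Big(-\frac tN\sum_{j=1}^NV(\mathbf Z_{j/N})\Big),$$
which is a log-concave integral over $\mathsf A^{N-1}$. It remains to compare $\hat I$ with $I$.

**Discretization.** Move the origin to the centre of $\mathsf A$. Then $V\le P$ on the ball of radius $1/r$. For $\lambda$ near one, put
$$I_\lambda=I(\lambda\varphi,\lambda\psi,\lambda^2t),\qquad I_\lambda'=\mathbb E\,e^{-t\int_0^1V(\lambda\mathbf Z_s)\,\mathrm ds}.$$
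By (17), $\log I_\lambda$ is bounded by $P$ and is $P$-Lipschitz for $|\lambda-1|\le1/P$. We have $I_\lambda=\mathbb EX$ and $I'_\lambda=\mathbb EX^{1/\lambda^2}$ for one random variable $X\in[0,1]$. By Jensen's inequality, $I'_\lambda$ lies between $I_\lambda$ and $I_\lambda^{1/\lambda^2}$. Therefore
$$|\log I_\lambda'-\log I|\le P|\lambda-1| .$$

Let $E$ be the event that $\mathbf Z$ oscillates by at most $\eta/r$ on each grid interval. By convexity, $V((1-\eta)u+\eta u')\le V(u)+\eta P$ whenever $|u'|\le1/r$. So on $E$, for $s$ in the $j$-th interval,
$$V\big((1-\eta)\mathbf Z_s\big)-\eta P\le V(\mathbf Z_{j/N})\le V\big(\mathbf Z_s/(1-\eta)\big)+\eta P .$$
It follows that
$$e^{-\eta P}I'_{1/(1-\eta)}-\mathbb P(E^c)\le\hat I\le e^{\eta P}I'_{1-\eta}+\mathbb P(E^c).$$
Choose $\eta$ inverse polynomially small. For polynomially large $N$ we have $\mathbb P(E^c)\le PNe^{-N\eta^2/P}$, which is negligible compared with $I\ge e^{-P}$. Thus $\hat I$ approximates $I$ to the required relative accuracy. ∎

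## H Proofs of Theorem 7 and Corollary 8

**The kernel.** The circular case is App. G. In the Jacobi case, run Algorithm 1. If $t\ge T$, the output is correct because $p_t$ is an average of $p_T$.

Suppose $t<T$. By Theorem 2 and Propositions 5 and 6, the number $e^{cu}Z_u$ is within $e^{\pm\varepsilon/3}$ of $H_uf_m(z)$, for $u\in\{t,T\}$. By the choice of $T$, the value $H_Tf_m(z)$ is within $e^{\pm\varepsilon/6}$ of $\int f_m$. Proposition 3 contributes a last error of $\varepsilon/6$. The total is $\varepsilon$. The parameters $T$, $m$ and $N$ are chosen in this order, and each is polynomial in $d$, $1/t$ and $1/\varepsilon$.

**The score.** Let $e_1,\dots,e_d$ be an orthonormal basis of $\mathrm T_x\mathcal M$. Estimate $\log p_t$ to accuracy $\eta^2$ at $x$ and at each point $\exp_x(\eta e_i)$. By Lemma B.1, each difference quotient has error at most $\eta(\Lambda_{t/2}^2+2)$. Taking $\eta=\varepsilon/(\sqrt d\,(\Lambda_{t/2}^2+2))$ and a union bound completes the proof of Theorem 7. ∎

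**Corollary 8(a).** Run the algorithm with accuracy $\varepsilon/2$ and failure probability at most $\varepsilon/(4\Lambda_t)$. Project its output onto the ball of radius $\Lambda_t$, which contains the true gradient. For every pair of points, the expected error of this target is at most $\varepsilon$.

The minimizer of the modified loss is the conditional expectation of the target given $\mathbf X_t$. The score of $\mathbf X_t$ is the conditional expectation of $\nabla\log p_t(\mathbf X_t|\mathbf X_0)$. The two therefore differ by at most $\varepsilon$.

**Corollary 8(b).** The density of $\mathbf X_t$ has the form $\sum_j\pi_j\,p_{t+t_j}(\cdot|x_j)$, with $t_j\ge0$. Its score is an average of the component scores, with weights proportional to the summands. Estimate each component to accuracy $\eta\le1/2$. The log-density then has error at most $\eta$, and each weight is within a factor $e^{\pm2\eta}$. The score has error at most $\eta+(e^{2\eta}-1)\Lambda_t$. Taking $\eta=\varepsilon/(1+4\Lambda_t)$ proves the claim. ∎
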